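\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\ind}[1]{1\{#1\}}
\newcommand{\what}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Finite-Sample Gaussian Law for the Sample-Conditional\\
  Coverage of Randomized Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For continuous scores, the sample-conditional coverage of split conformal
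  prediction has a known Beta law. We prove a multivariate counterpart for
  thresholds that are linear in $d$ features, such as indicators of
  overlapping groups. Suppose the data are i.i.d., the features are bounded,
  and the score has no atoms given the covariates. We give a randomized
  quantile regression, computed by one linear program, that either returns no
  finite threshold or has a vector of weighted coverage errors equal to a
  centered Gaussian vector with known covariance, outside an event whose
  probability can be made any inverse power of $n$. For well-conditioned
  features of norm $O(\sqrt d)$ and a fixed coverage level, the threshold is
  finite with high probability for $d$ up to order $n/\log^2 n$. Each weighted
  error is then of order $n^{-1/2}$, up to a factor $\sqrt{\log n}$, and the
  $d/n$ bias of ordinary quantile regression is absent. These facts follow
  from a general theorem: for convex Lipschitz losses of a linear predictor
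  with bounded features, one can use the sample to simulate, in total
  variation, the minimizer of the \emph{population} risk plus a Gaussian
  linear term. The price is added variance, which does not shrink with the
  miscoverage level.
\end{abstract}

\section{Introduction and background}

Let $(X_i,Y_i)_{i=1}^n$ be an i.i.d.\ calibration sample from a distribution
$P$ on $\mathcal X\times\mathcal Y$, let $(X,Y)$ be an independent test pair,
and let $S=\mathsf s(X,Y)$ be a real-valued score. Split conformal prediction
reports the set $\{y \mid \mathsf s(x,y)\le\what\tau\}$, where $\what\tau$ is
the $j$th largest calibration score. When $S$ is continuous, we know everything
about the coverage of the set that is actually deployed~\cite{Wilks41,Vovk12}:
\begin{equation}
  \label{eqn:beta}
  \P(S>\what\tau \mid \what\tau)\sim\mathsf{Beta}(j,n+1-j),
\end{equation}
whatever $P$ may be. Marginal validity, concentration at rate $n^{-1/2}$, and
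tolerance regions with prescribed confidence can all be read off from this one
formula. We ask for a formula that does the same when coverage is required on
many overlapping subpopulations at once.

\subsection{On weighted coverage}

Fix a feature map $\phi:\mathcal X\to\R^d$ and a level $\alpha\in(0,\frac12]$.
Jung et al.~\cite{JungNoRaRo23} and Gibbs, Cherian, and
Cand\`es~\cite{GibbsChCa25a} ask for coverage under each weighting
$w(x)=\ip{u}{\phi(x)}$ of the covariates. For the linear threshold
\[
  C_\theta(x):=\{y\mid \mathsf s(x,y)\le\ip{\theta}{\phi(x)}\},
\]
the weighted coverage errors are the linear functionals $\ip{u}{\Delta(\theta)}$
of the vector
\begin{equation}
  \label{eqn:delta}
  \Delta(\theta):=\E\big[\phi(X)\big(\ind{Y\notin C_\theta(X)}-\alpha\big)\big].
\end{equation}
If $\phi_j$ indicates a group $G_j$, then $\Delta_j(\theta)/\P(X\in G_j)$ is
the excess miscoverage on $G_j$. For an estimate $\what\theta$, the random
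vector $\Delta(\what\theta)$ is the multivariate version of the left side
of~\eqref{eqn:beta}.

The usual estimate minimizes the empirical average of
$\ell_\alpha(\ip{\theta}{\phi(X)}-S)$, where
$\ell_\alpha(t)=\alpha t_++(1-\alpha)(-t)_+$. Duchi~\cite{Duchi25} bounds its
sample-conditional error on a group of probability $p$ by a multiple of
\begin{equation}
  \label{eqn:duchi}
  \sqrt{\frac{\alpha d\log n}{np}}+\frac{d\log n}{np};
\end{equation}
see also~\cite{BairaktariWuWu25}. For the worst weighting in a $d$-dimensional
class, an error of order $\sqrt{\alpha d/n}$ is
unavoidable~\cite{ArecesChDuKu24}, though this does not constrain any one
group. Quantile regression also has a systematic error: in Gaussian linear
models it undercovers by about $(\frac12-\alpha)d/n$~\cite{BaiMeWaXi21}, a
quantity that exceeds $n^{-1/2}$ once $d\gg\sqrt n$.

The randomized full conformal method of~\cite{GibbsChCa25a} has no such bias,
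but it solves an optimization problem for each test point.
Duchi~\cite{Duchi25} closes by asking for an offline correction, valid
marginally and along splits of the data, that keeps the speed of a linear
threshold. Gibbs et al.~\cite{GibbsChCa25b} have since given offline
corrections of the marginal coverage, which they prove consistent in a
proportional asymptotic regime.

\subsection{The law of sample-conditional coverage}

We correct the whole distribution of $\Delta(\what\theta)$. Our estimator
replaces the two slopes of each observation's loss by random slopes with the
same means, and adds a Gaussian linear term. All randomization happens during
calibration, so the output is one vector $\what\theta$ and a prediction costs
one inner product. If the procedure aborts or the linear program is unbounded,
we write $\what\theta=\infty$ and set $C_\infty(x)=\mathcal Y$.

Here is the simplest case of our results. Suppose $\|\phi(x)\|_2\le b$ and that
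$S$ has no atoms given $X$. For each $n\ge4$ and integer $k\ge2$, there is such
an estimator, and a coupled vector $V\sim\normal(0,c_kb^2I/n)$ with a known
$c_k\le32k$, for which
\begin{equation}
  \label{eqn:preview}
  \P\Big(\what\theta=\infty\ \text{ or }\ \Delta(\what\theta)=V\Big)
  \ge 1-\tfrac32 n^{3/2-k}-e^{-n/6}.
\end{equation}
Neither the dimension nor $P$ appears in the error. In
Section~\ref{sec:coverage} we adapt the covariance to the design and bound the
probability that $\what\theta=\infty$. In Section~\ref{sec:groups} we treat
arbitrary groups, replacing~\eqref{eqn:duchi} by $1/\sqrt{np}+\sqrt d/(np)$ up
to logarithms. Behind these results is Theorem~\ref{thm:main}, which says that
$\what\theta$ is distributed almost exactly as the solution of a randomly
tilted \emph{population} problem.

To our knowledge, the distribution-free laws previously available for convex
programs concern one scalar violation
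probability~\cite{CampiGa08,Calafiore26}. Results on the joint law of the
vector~\eqref{eqn:delta} are asymptotic~\cite{WangPeLiZo26}, and normal
approximations for quantile regression coefficients use smooth densities and
growth conditions such as $d^{8/3}=o(n)$~\cite{HePaTaZh23}. Online methods
achieve errors logarithmic in the number of groups under smoothness
assumptions~\cite{GuptaJuNoPaRo22}, but their guarantee averages over a
sequence of predictors.

Several of our tools come from elsewhere. Random linear terms are used in
resampling~\cite{ParzenWeYi94} and in private
estimation~\cite{ChaudhuriMoSa11}. Turning bounded observations into nearly
Gaussian ones, and then padding their covariance to a fixed matrix, is a device
from average-case reductions~\cite{MaWu15,BrennanBr20}. Our estimate for
smoothed Gauss--Hermite measures follows Wu and Verd\'u~\cite{WuVe10}, and the
proof has the form of Lindeberg's replacement method~\cite{Chatterjee06}. Gopi,
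Lee, and Liu~\cite{GopiLeLi22} share our aim of simulating a population object
from stochastic queries, in their case a Gibbs measure. The new step is
Lemma~\ref{lem:one-point}, which linearizes the law of a convex minimizer in
the weight of one observation.

\section{Exchanging the sample for Gaussian noise}
\label{sec:general}

It costs nothing to work with a general loss. Let $Z_1,\ldots,Z_n$ be i.i.d.\
from $P$. Each point $z$ determines, measurably, a vector $\phi(z)\in\R^d$ and
a convex $1$-Lipschitz function $f_z:\R\to\R$, normalized so that $f_z(0)=0$.
Define
\[
  L(\theta):=\E\big[f_Z(\ip{\theta}{\phi(Z)})\big]
  \quad\text{and}\quad
  \psi_z(u):=-f_z'(u+),
\]
so that $\psi_z$ is nonincreasing and right-continuous with values in $[-1,1]$.
Let $R:\R^d\to(-\infty,\infty]$ be closed, proper, and convex; it may be zero,
a penalty, or a constraint. Throughout, $\argmin$ means the minimizer of least
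Euclidean norm, or the symbol $\infty$ if there is no minimizer. The object we
wish to simulate is
\[
  \theta_P(v):=\argmin_\theta\big\{L(\theta)+R(\theta)+\ip{v}{\theta}\big\}
\]
at a Gaussian vector $v$. We write $\tv$ for the total variation distance
between two laws (or the laws of two random variables), $\gamma$ and $\tail$
for the standard normal density and tail function, and $c$ for numerical
constants that may change between appearances.

\subsection{A randomized estimator}
\label{sec:estimator}

Fix an integer $k\ge2$. Let $\nu=\sum_{j=1}^k\omega_j\delta_{\xi_j}$, with
$\xi_1<\cdots<\xi_k$, be the Gauss--Hermite measure: the symmetric probability
measure on $k$ points whose first $2k-1$ moments are those of $\normal(0,1)$.
Put $s=\xi_k$. It is classical that $1\le s\le2\sqrt k$. For $a\in[-1,1]$, the
numbers $\omega_j(a):=\omega_j(1+a\xi_j/s)$ form a probability vector. For $U$
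uniform on $(0,1)$, define the random slope
\[
  T(a,U):=s\,\xi_J,\qquad
  J=\min\Big\{j\ \Big|\ \sum_{l\le j}\omega_l(a)\ge U\Big\}.
\]
Then $\E[T(a,U)]=a$. Moreover $T(a,U)$ is nondecreasing in $a$, since
$\sum_{l\le j}\omega_l\xi_l\le0$ for every $j$. Hence
\[
  \wt f_{z,U}(u):=-\int_0^uT(\psi_z(t),U)\,dt
\]
is a convex piecewise linear function with expectation $f_z(u)$.

The estimator takes a number $m>0$ and positive semidefinite matrices $\Omega$
and $\Lambda$, all fixed in advance. Write $\phi_i=\phi(Z_i)$.
\begin{enumerate}
\item Draw $N\sim\mathsf{Poisson}(m)$ and abort if $N>n$. Set
  $A=\sum_{i\le N}\phi_i\phi_i^\top$ and abort unless $A\preceq\Omega$. An
  aborted run returns $\what\theta=\infty$.
\item Draw independent uniforms $U_i$ and, independently given $A$, a vector
  $W\sim\normal(0,s^2(\Omega+\Lambda-A))$.
\item Return
  \begin{equation}
    \label{eqn:estimator}
    \what\theta=\argmin_\theta\Big\{\sum_{i=1}^N
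    \wt f_{Z_i,U_i}(\ip{\theta}{\phi_i})+mR(\theta)+\ip{W}{\theta}\Big\}.
  \end{equation}
\end{enumerate}
The random slope of observation $i$ contributes second moment
$s^2\phi_i\phi_i^\top$ to the gradient, at every $\theta$. The vector $W$ brings
the total up to the fixed matrix $s^2(\Omega+\Lambda)$.

\begin{theorem}
  \label{thm:main}
  Suppose that $\phi(Z)\phi(Z)^\top\preceq\rho^2\Lambda$ almost surely, where
  $0<\rho\le\frac12$. Let
  \[
    V\sim\normal(0,\Gamma),\qquad \Gamma:=\frac{s^2}{m^2}(\Omega+\Lambda).
  \]
  Then, as random elements of $\R^d\cup\{\infty\}$,
  \[
    \tv\big(\what\theta,\ \theta_P(V)\big)
    \le 3m\rho^{2k-1}+\P(\textup{abort}).
  \]
\end{theorem}

The theorem needs no smoothness or curvature of $L$, no model, and no relation
between $d$ and $n$. Raising $k$ reduces the first error term geometrically,
while the variance factor $s^2\le4k$ grows only linearly.

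For quantile regression we take $f_z(u)=\ell_\alpha(u-S)-\ell_\alpha(-S)$, so
that $\psi_z(u)=\ind{S>u}-\alpha$. Up to an additive constant,
\[
  \wt f_{z,U}(u)=T(1-\alpha,U)\,(S-u)_+-T(-\alpha,U)\,(u-S)_+,
\]
and the minimization in~\eqref{eqn:estimator} is a linear program when $R$ is
polyhedral. If $S$ has no atoms given $X$, dominated convergence shows that $L$
is differentiable with $\nabla L=-\Delta$. The first-order condition therefore
reads
\begin{equation}
  \label{eqn:foc}
  \Delta(\theta_P(v))\in v+\partial R(\theta_P(v))
  \quad\text{whenever }\theta_P(v)\ne\infty.
\end{equation}
To obtain~\eqref{eqn:preview}, take $R=0$, $m=n/2$, $\Omega=\Lambda=nb^2I$, and
$\rho=n^{-1/2}$. Then $\Gamma=8s^2b^2I/n$, and an abort requires $N>2m$, which
has probability at most $(e/4)^m\le e^{-m/3}$.

\subsection{Proof of Theorem~\ref{thm:main}: one observation}

We first show that including a randomized loss \emph{with probability}
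$\epsilon$ has almost the same effect on the minimizer as including the
original loss \emph{with weight} $\epsilon$.

\begin{lemma}
  \label{lem:one-point}
  Let $F$ be closed, proper, and strongly convex on $\R^d$. Fix $z$, and write
  $\phi,f,\psi$ for $\phi(z),f_z,\psi_z$. Let $0<\rho\le\frac12$ and
  $\sigma=s/\rho$, and let $\zeta\sim\normal(0,1)$ be independent of $U$. For
  $\epsilon\in[0,1]$, let $\mu_\epsilon$ and $\wt\mu$ be the respective laws of
  the minimizers of
  \[
    F(\theta)+\epsilon f(\ip{\theta}{\phi})-\sigma\zeta\ip{\theta}{\phi}
    \quad\text{and}\quad
    F(\theta)+\wt f_{z,U}(\ip{\theta}{\phi})
    -\sqrt{\sigma^2-s^2}\,\zeta\ip{\theta}{\phi}.
  \]
  Then
  \[
    \tv\big((1-\epsilon)\mu_0+\epsilon\wt\mu,\ \mu_\epsilon\big)
    \le3\epsilon\rho^{2k-1}+c\epsilon^2.
  \]
\end{lemma}

The slopes enter the proof only through the following scalar fact, which we
prove in Appendix~\ref{app:hermite}.

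\begin{lemma}
  \label{lem:hermite}
  With $\rho,\sigma,\zeta$ as above, there are continuously differentiable
  functions $D_0,D_1$, vanishing at $\pm\infty$ and satisfying
  $\int|D_l'|\le2\rho^{2k-1}$, such that for all $a\in[-1,1]$ and $y\in\R$,
  \[
    \P\Big(T(a,U)+\sqrt{\sigma^2-s^2}\,\zeta>\sigma y\Big)
    =\tail(y)+\frac a\sigma\gamma(y)+D_0(y)+aD_1(y).
  \]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:one-point}]
  If $\phi=0$ all the laws coincide, so assume $\phi\neq0$. We begin by
  reducing to one dimension. The profile
  $g(u):=\inf\{F(\theta)\mid\ip{\theta}{\phi}=u\}$ is convex, and where it is
  finite the infimum is attained at a unique point $\Theta(u)$. For every
  finite convex $h$, the minimizer of $F(\theta)+h(\ip{\theta}{\phi})$ is
  $\Theta(u_h)$, where $u_h$ is the unique minimizer of $g+h$. The Borel map
  $\Theta$ does not depend on $h$, so it suffices to compare the laws of $u_h$.

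  Let $\sigma y(u)$ be the right derivative of $g$ at $u$, taken to be $-\infty$
  to the left of the domain of $g$ and $+\infty$ to the right of it. Then $y$
  is nondecreasing, and convexity gives
  \begin{equation}
    \label{eqn:switch}
    u_h>u\quad\Longleftrightarrow\quad -h'(u+)>\sigma y(u).
  \end{equation}
  In the first problem, $-h'(u+)=\epsilon\psi(u)+\sigma\zeta$, so
  \[
    \P(u_h>u)=\tail\big(y(u)-\epsilon\psi(u)/\sigma\big).
  \]
  For the second problem, fix $u$. For all but finitely many values of $U$, the
  function $T(\cdot,U)$ is constant near $\psi(u)$. Since $\psi$ is
  right-continuous, $-h'(u+)=T(\psi(u),U)+\sqrt{\sigma^2-s^2}\,\zeta$ almost
  surely. By~\eqref{eqn:switch} and Lemma~\ref{lem:hermite},
  \[
    \P(u_h>u)=\tail(y(u))+\frac{\psi(u)}{\sigma}\gamma(y(u))
    +D_0(y(u))+\psi(u)D_1(y(u)).
  \]
  These formulas remain true, with the limiting values, when $y(u)=\pm\infty$.

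  Define the Taylor remainder $E(y,r):=\tail(y-r)-\tail(y)-r\gamma(y)$. The tail
  functions of the two scalar laws we are comparing differ by
  \begin{equation}
    \label{eqn:difference}
    \epsilon\big[D_0(y(u))+\psi(u)D_1(y(u))\big]
    -E\big(y(u),\epsilon\psi(u)/\sigma\big),
  \end{equation}
  and their distance is half the total variation of this function of $u$. Both
  $y$ and $\psi$ are monotone, and $|\psi|\le1$. Using
  $\sup|D_1|\le\frac12\int|D_1'|$, the bracketed term has variation at most
  \[
    \int|D_0'|+\int|D_1'|+2\sup|D_1|\le6\rho^{2k-1}.
  \]
  Because $\sigma\ge1$, the second argument of $E$ stays in
  $[-\epsilon,\epsilon]$. For $r$ in that interval,
  \[
    |\partial_yE(y,r)|\le\frac{\epsilon^2}{2}\sup_{|t|\le1}|\gamma''(y+t)|
    \quad\text{and}\quad
    |\partial_rE(y,r)|\le\epsilon\sup|\gamma'|.
  \]
  The first bound is integrable in $y$. Monotonicity of both arguments then
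  shows that the last term of~\eqref{eqn:difference} has variation at most
  $c\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: all observations}

A Poisson sample is, in the limit, a very large sample from which each point is
kept with very small probability. Lemma~\ref{lem:one-point} lets us keep every
point with very small weight instead, and then the law of large numbers
produces the population risk.

Extend the data to an infinite i.i.d.\ sequence, and let $\what\theta'$ be the
estimator without the check $N\le n$. It differs from $\what\theta$ only when
$N>n$ and $A\preceq\Omega$. It is therefore enough to show that
\begin{equation}
  \label{eqn:goal}
  \tv\big(\what\theta',\theta_P(V)\big)
  \le3m\rho^{2k-1}+\P(A\not\preceq\Omega).
\end{equation}
We give $\R^d\cup\{\infty\}$ the topology of the one-point compactification.
On this compact metric space $\tv$ is lower semicontinuous under weak
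convergence, being a supremum over continuous test functions. Assume for the
moment that $R$ is strongly convex.

\paragraph{Replacing the observations.}
Take an integer $M>m$, put $\epsilon=m/M$, and let $I_1,\ldots,I_M$ be
independent $\mathsf{Bernoulli}(\epsilon)$ variables. For $0\le j\le M$, set
$A_j=\sum_{i\le j}I_i\phi_i\phi_i^\top$. Define $\theta^{(j)}=\infty$ if
$A_j\not\preceq\Omega$. Otherwise draw
$W_j\sim\normal(0,s^2(\Omega+\Lambda-A_j))$ and let $\theta^{(j)}$ minimize
\[
  mR(\theta)+\sum_{i\le j}I_i\wt f_{Z_i,U_i}(\ip{\theta}{\phi_i})
  +\epsilon\sum_{j<i\le M}f_{Z_i}(\ip{\theta}{\phi_i})+\ip{W_j}{\theta}.
\]

To compare $\theta^{(j-1)}$ with $\theta^{(j)}$, condition on $Z_1,\ldots,Z_M$
and $(I_i,U_i)_{i<j}$. If $A_{j-1}\not\preceq\Omega$, both equal $\infty$. In
the other case, with $\sigma=s/\rho$,
\[
  s^2(\Omega+\Lambda-A_{j-1})\succeq s^2\Lambda\succeq\sigma^2\phi_j\phi_j^\top.
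\]
We may thus draw
$W'\sim\normal(0,s^2(\Omega+\Lambda-A_{j-1})-\sigma^2\phi_j\phi_j^\top)$ and an
independent standard normal $\zeta$, and realize the two Gaussian vectors as
\[
  W_{j-1}=W'-\sigma\zeta\phi_j,\qquad
  W_j=W'-\sqrt{\sigma^2-I_js^2}\,\zeta\phi_j.
\]
Condition on $W'$ too, and let $F$ be the sum of $mR$, $\ip{W'}{\cdot}$, and
all loss terms with index $i\ne j$. In the notation of
Lemma~\ref{lem:one-point}, $\theta^{(j-1)}$ has law $\mu_\epsilon$. If we omit
the check $A_j\preceq\Omega$, then $\theta^{(j)}$ has law
$(1-\epsilon)\mu_0+\epsilon\wt\mu$. Averaging over the conditioning gives
\[
  \tv(\theta^{(j-1)},\theta^{(j)})
  \le3\epsilon\rho^{2k-1}+c\epsilon^2
  +\P(A_{j-1}\preceq\Omega,\ A_j\not\preceq\Omega).
\]
The matrices $A_j$ increase with $j$, so the events on the right are disjoint
with union $\{A_M\not\preceq\Omega\}$. Summing over $j$,
\begin{equation}
  \label{eqn:hybrid}
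  \tv(\theta^{(0)},\theta^{(M)})
  \le3m\rho^{2k-1}+\frac{cm^2}{M}+\P(A_M\not\preceq\Omega).
\end{equation}

\paragraph{Passing to the population.}
The variable $\theta^{(M)}$ is distributed as $\what\theta'$ with a
$\mathsf{Binomial}(M,m/M)$ sample size in place of $N$. As $M\to\infty$, it
converges to $\what\theta'$ in total variation, and
$\P(A_M\not\preceq\Omega)\to\P(A\not\preceq\Omega)$. At the other end,
$V=W_0/m$ has law $\normal(0,\Gamma)$ and $\theta^{(0)}$ minimizes
\[
  \frac1M\sum_{i=1}^Mf_{Z_i}(\ip{\theta}{\phi_i})+R(\theta)+\ip{V}{\theta}.
\]
The features are bounded, so these averages share a Lipschitz constant. By the
strong law on a countable dense set, they converge to $L$ uniformly on compact
sets, almost surely. Strong convexity of $R$ keeps the minimizers bounded and
forces $\theta^{(0)}\to\theta_P(V)$. Lower semicontinuity now turns
\eqref{eqn:hybrid} into~\eqref{eqn:goal}.

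\paragraph{Removing strong convexity.}
For general $R$, apply~\eqref{eqn:goal} to $R+\eta\|\cdot\|_2^2$ and let
$\eta\downarrow0$. If $H$ is closed, proper, and convex, and $\theta_\eta$
minimizes $H+\eta\|\cdot\|_2^2$, then every finite limit point of $\theta_\eta$
minimizes $H$, and $\|\theta_\eta\|_2$ is at most the norm of any minimizer of
$H$. So $\theta_\eta\to\argmin H$ in $\R^d\cup\{\infty\}$. Both random elements
in~\eqref{eqn:goal} therefore converge almost surely, and lower semicontinuity
completes the proof. \qed

\section{The law of weighted coverage}
\label{sec:coverage}

We return to the quantile loss, and from here on we assume that
\begin{equation}
  \label{eqn:assumption}
  \|\phi(x)\|_2\le b\ \text{ for all }x,\qquad
  S\text{ has no atoms conditional on }X.
\end{equation}
The second condition can be enforced by adding independent continuous noise to
the calibration and test scores. Let $\Sigma=\E[\phi(X)\phi(X)^\top]$.

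The covariance in~\eqref{eqn:preview} can be much larger than $\Sigma/n$, so we
use some of the covariates to choose $\Omega$. Let $n\ge3$,
$m=\lfloor n/3\rfloor$, and $\delta\in(0,\frac12]$. Pick $\lambda$ and an
integer $k\ge2$ satisfying
\begin{equation}
  \label{eqn:tuning}
  \lambda\ge10b^2\log\frac{4d}{\delta},\qquad
  k\ge\frac12+\frac{\log(n/\delta)}{\log(\lambda/b^2)}.
\end{equation}
With $Q=\sum_{i\le m}\phi(X_i)\phi(X_i)^\top$, run the estimator on the other
$n-m$ observations using $\Omega=6Q+4\lambda I$ and $\Lambda=\lambda I$. Then
\[
  \Gamma=\frac{s^2}{m^2}(6Q+5\lambda I)
\]
is known to the user, and we allow $R$ to depend on it. Set
$\delta_n=2\delta+e^{-m/3}$.

\begin{theorem}
  \label{thm:coverage}
  Under~\eqref{eqn:assumption} and~\eqref{eqn:tuning}, we can couple
  $(\Gamma,\what\theta)$ with a vector $V$ such that
  $V\mid\Gamma\sim\normal(0,\Gamma)$ and
  $\P(\what\theta=\theta_P(V))\ge1-\delta_n$. In particular, if $R=0$,
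  \[
    \P\Big(\what\theta=\infty\ \text{ or }\ \Delta(\what\theta)=V\Big)
    \ge1-\delta_n.
  \]
  Moreover, with probability at least $1-\delta$,
  \begin{equation}
    \label{eqn:gamma}
    \Gamma\preceq 4k\Big(\frac{9\Sigma}{m}+\frac{8\lambda I}{m^2}\Big).
  \end{equation}
\end{theorem}

When the design is well conditioned, the alternative $\what\theta=\infty$ is
rare. For $w(x)=\ip{u}{\phi(x)}$, write
\[
  \err(w):=\E\big[w(X)\big(\ind{Y\notin C_{\what\theta}(X)}-\alpha\big)
  \,\big|\,\what\theta\,\big],\qquad \|w\|^2:=\E[w(X)^2].
\]

\begin{corollary}
  \label{cor:regular}
  Assume~\eqref{eqn:assumption} and that $\Sigma\succeq\kappa I$ for a known
  $\kappa>0$. Put $B=b^2/\kappa$, and suppose that
  \[
    n\ge c\,\frac{B}{\alpha^2}\log^2\frac n\delta
  \]
  for a large enough numerical constant $c$. Take $R=0$, $\lambda=m\kappa$, and
  the least $k\ge2$ allowed by~\eqref{eqn:tuning}. Then with probability at
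  least $1-5\delta$,
  \[
    \what\theta\ne\infty,\qquad\Delta(\what\theta)=V,\qquad
    \Gamma\preceq\frac{68k}{m}\Sigma.
  \]
  Consequently, for $t\ge0$ and weights $w$ in the span of the features:
  \begin{enumerate}
  \item[(i)] For each $w$, $|\err(w)|\le c\|w\|\sqrt{kt/n}$ with probability at
    least $1-5\delta-2e^{-t}$.
  \item[(ii)] With probability at least $1-5\delta-e^{-t}$, every $w$ satisfies
    $|\err(w)|\le c\|w\|\sqrt{k(d+t)/n}$.
  \item[(iii)] For every $w\ge0$ with $\E[w(X)]>0$,
    \[
      \left|\frac{\E[w(X)\ind{Y\in C_{\what\theta}(X)}]}{\E[w(X)]}
      -(1-\alpha)\right|\le10\delta.
    \]
  \end{enumerate}
\end{corollary}

We have $B=d$ for a partition into equally likely groups and for independent
sign features. In such cases, for fixed $\alpha$ and polynomially small
$\delta$, the Gaussian law holds in dimensions up to order $n/\log^2n$. Under
the conditions of the corollary $k\le c\log(n/\delta)$, and $k$ is bounded if
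$B\le n^{1-a}$ for a fixed $a>0$ and $\delta$ is polynomially small.

Part (i) concerns the one threshold that is deployed, and it contains neither a
$\sqrt{d/n}$ term nor a $d/n$ term. For bounded $k$ and fixed $\alpha$, part
(ii) has the order of the minimax lower bound of~\cite{ArecesChDuKu24}. Part
(iii) recovers, to within $10\delta$, the coverage identity of randomized full
conformal prediction~\cite{GibbsChCa25a}. Together they give, under these
conditions, an offline correction of the kind sought in~\cite{Duchi25}.

\subsection{Proof of Theorem~\ref{thm:coverage}}

We need to know that $\Omega$ is large enough. Appendix~\ref{app:pilot} derives
the next lemma from the matrix Bernstein inequality.

\begin{lemma}
  \label{lem:pilot}
  Let $Q'=\sum_{m<i\le3m}\phi(X_i)\phi(X_i)^\top$. With probability at least
  $1-\delta$, both $Q'\preceq6Q+4\lambda I$ and
  $Q\preceq\frac12(3m\Sigma+\lambda I)$.
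\end{lemma}

The second inequality and $s^2\le4k$ give~\eqref{eqn:gamma}. If the first holds
and $N\le2m$, the procedure does not abort, so
$\P(\text{abort})\le\delta+e^{-m/3}$. Now apply Theorem~\ref{thm:main}
conditionally on $Q$, with $\rho^2=b^2/\lambda\le\frac14$.
By~\eqref{eqn:tuning},
\[
  3m\rho^{2k-1}\le n(b^2/\lambda)^{k-1/2}\le\delta.
\]
Averaging over $Q$ shows that $(\Gamma,\what\theta)$ and $(\Gamma,\theta_P(V))$
are within $\delta_n$ in total variation. Couple these pairs maximally, and then
draw $V$ from its conditional law given the second pair; the coupling can be
made conditionally on $\Gamma$, so that the first coordinates always agree. The
statement for $R=0$ follows from~\eqref{eqn:foc}. \qed

\subsection{Proof of Corollary~\ref{cor:regular}}
\label{sec:proof-regular}

A closed proper convex function attains its minimum if its asymptotic slope is
positive in every nonzero direction~\cite[Thm.~27.2]{Rockafellar70}. By
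dominated convergence, the asymptotic slope of $L$ is
\begin{equation}
  \label{eqn:slope}
  \lim_{t\to\infty}\frac{L(tu)}{t}=\E[\ell_\alpha(\ip{u}{\phi(X)})]
  \ge\alpha\,\E|\ip{u}{\phi(X)}|.
\end{equation}
The following lemma, proved in Appendix~\ref{app:exist}, shows that the
Gaussian term rarely cancels it.

\begin{lemma}
  \label{lem:exist}
  Suppose $\phi(x)^\top\Sigma^{-1}\phi(x)\le B$ for all $x$, and let
  $V\sim\normal(0,\Gamma)$ with $\Gamma\preceq\tau^2\Sigma$, $\tau>0$. With
  probability at least $1-\delta$, for all $u\ne0$,
  \[
    |\ip{u}{V}|<\tau\sqrt B\Big(1+\sqrt{2\log(B/\delta)}\Big)\,
    \E|\ip{u}{\phi(X)}|.
  \]
\end{lemma}

Taking traces gives $d\le B$, and $B\le n$ by hypothesis. The sample size
condition thus ensures that $\lambda=m\kappa$ satisfies~\eqref{eqn:tuning}, that
$k\le c\log(n/\delta)$, and that $\delta_n\le3\delta$. Since
$\lambda I\preceq m\Sigma$, the bound~\eqref{eqn:gamma} gives
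$\Gamma\preceq\tau^2\Sigma$ with $\tau^2=68k/m$. For this $\tau$ the factor in
Lemma~\ref{lem:exist} is at most $\alpha/2$, so on the event of that lemma
$\theta_P(V)$ is finite by~\eqref{eqn:slope}. A union bound proves the first
claim.

On this event $\err(w)=\ip{u}{V}$, and $\|w\|^2=u^\top\Sigma u$. Part (i) is
the Gaussian tail bound, and part (ii) is Gaussian concentration for
$\|\Sigma^{-1/2}V\|_2$, both applied conditionally on $\Gamma$. For part (iii),
$\err(w)$ always lies in $[-\E w(X),\E w(X)]$. The projection of $\ip{u}{V}$
onto this interval has mean zero by symmetry, and it equals $\err(w)$ with
probability at least $1-5\delta$. Hence
$|\E[\err(w)]|\le10\delta\,\E[w(X)]$. \qed

\section{Guarantees for overlapping groups}
\label{sec:groups}

Let $G_1,\ldots,G_d\subset\mathcal X$ have probabilities $p_j>0$, and let
$\phi_j(x)=\ind{x\in G_j}$. We may take $b^2\le d$ to be the largest number of
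groups that share a point. The matrix $\Sigma$ can be singular, and some groups
can be very rare. A small $\ell_1$ penalty handles both possibilities. Write
$\sigma_j=\Gamma_{jj}^{1/2}$.

\begin{theorem}
  \label{thm:groups}
  Suppose $S$ has no atoms given $X$. Let $K=\log(4nd/\delta)$, and use the
  procedure of Section~\ref{sec:coverage} with $\lambda=10b^2K$,
  $k=\lceil K\rceil$, and $R(\theta)=\sqrt{2K}\sum_j\sigma_j|\theta_j|$. With
  probability at least $1-4\delta-e^{-m/3}$, the vector $\what\theta$ is finite
  and, for every $j$,
  \[
    \Big|\P\big(Y\notin C_{\what\theta}(X)\mid X\in G_j,\what\theta\,\big)
    -\alpha\Big|
    \le c\left(\frac{K}{\sqrt{np_j}}+\frac{bK^{3/2}}{np_j}\right).
  \]
\end{theorem}

There is no restriction on the groups or on their number. Compared
with~\eqref{eqn:duchi}, and ignoring logarithms, the leading term loses its
factor $\sqrt{\alpha d}$ and the second has $b\le\sqrt d$ in place of $d$. Thus
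one linear threshold has error $n^{-1/2}$, up to logarithms, on each of $d=n$
arbitrary groups of constant probability. The error still tends to zero when
$d\le n^{2-a}$ for a fixed $a>0$.

Because we know the joint law, we can also calibrate simultaneous statements
without a union bound. This extends the tolerance regions that come
from~\eqref{eqn:beta} to overlapping groups.

\begin{corollary}
  \label{cor:tolerance}
  Assume~\eqref{eqn:assumption} and~\eqref{eqn:tuning}, and let
  $\beta\in(0,1)$. Choose $q=q(\Gamma)$ so that a $\normal(0,\Gamma)$ vector is
  coordinatewise at most $v_\beta:=(q\sigma_j)_{j\le d}$ with probability
  $1-\beta$, and take $R(\theta)=-\ip{v_\beta}{\theta}$. Let $\mathcal E$ be the
  event that $C_{\what\theta}$ has sample-conditional coverage at least
  $1-\alpha$ on every $G_j$. Then
  \[
    1-\beta-\delta_n\le\P(\mathcal E)
    \le1-\beta+\delta_n+\P(\what\theta=\infty).
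  \]
\end{corollary}

With the design conditions and the choices of $\lambda,k$ in
Corollary~\ref{cor:regular}, the last term is at most $5\delta$ plus the
probability that $\sup_x|\phi(x)^\top\Sigma^{-1}v_\beta|>\alpha/2$. Indeed,
outside the latter event
$|\ip{u}{v_\beta}|\le\frac\alpha2\E|\ip{u}{\phi(X)}|$ for all $u$, and the
argument of Section~\ref{sec:proof-regular} applies unchanged.

\subsection{Proofs of Theorem~\ref{thm:groups} and
  Corollary~\ref{cor:tolerance}}

For the theorem, the chosen $\lambda$ and $k$ satisfy~\eqref{eqn:tuning}. With
probability at least $1-2de^{-K}\ge1-\delta$, we have
$|V_j|<\sqrt{2K}\sigma_j$ for all $j$. Then $R(u)+\ip{V}{u}>0$ for $u\ne0$.
The slope~\eqref{eqn:slope} is nonnegative, so $\theta_P(V)$ is finite, and
\eqref{eqn:foc} gives
\[
  |\Delta_j(\theta_P(V))|\le|V_j|+\sqrt{2K}\sigma_j\le2\sqrt{2K}\sigma_j.
\]
By Theorem~\ref{thm:coverage}, outside a further event of probability
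$\delta_n+\delta$ we have $\what\theta=\theta_P(V)$ and
$\sigma_j^2\le cK(p_j/n+b^2K/n^2)$. Dividing by $p_j$ proves the theorem.

For the corollary, work on the event $\what\theta=\theta_P(V)$. If
$\what\theta=\infty$, then $\mathcal E$ holds. Otherwise
$\Delta(\what\theta)=V-v_\beta$ by~\eqref{eqn:foc}, so $\mathcal E$ holds
exactly when $V\le v_\beta$ coordinatewise. That event has probability
$1-\beta$. \qed

\section{Conclusion and discussion}

A suitable randomization makes an empirical quantile regression behave, in
total variation, like a population quantile regression with Gaussian errors in
its coverage targets. Questions about bias, concentration, and simultaneous
confidence then become questions about a Gaussian vector whose covariance we
know.

Theorem~\ref{thm:main} is not specific to coverage. Taking
$\psi_z(u)=r_z(u)-\alpha$ for a nonincreasing right-continuous loss
$r_z\in[0,1]$ gives the same law for weighted errors in conformal risk
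control~\cite{AngelopoulosBaFiLeSc24}, provided $L$ is differentiable. The
logistic loss gives it for the vector of correlations between the features and
the residual of a fitted probability forecast, with no model assumption.

There are costs. The law holds up to a small error and not exactly. The
covariance is larger than that of ordinary quantile regression: it carries the
factor $k$ and lacks the factor $\alpha(1-\alpha)$, so~\eqref{eqn:duchi} can
remain the better bound when $\alpha d$ is small. We have not optimized
constants or evaluated the method on data. Whether a comparable law can hold
with the efficient covariance, in dimensions nearly proportional to $n$, is
open.

\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:hermite}}
\label{app:hermite}

Let $H_0,H_1,\ldots$ be the Hermite polynomials, orthonormal for
$\normal(0,1)$. By Mehler's formula, for fixed $\xi$ the variable
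$\rho\xi+\sqrt{1-\rho^2}\,\zeta$ has density
$\gamma(y)\sum_j\rho^jH_j(\xi)H_j(y)$. The variable
$(T(a,U)+\sqrt{\sigma^2-s^2}\,\zeta)/\sigma$ has this form with $\xi$ drawn from
$(1+a\xi/s)\,\nu(d\xi)$. Its density is therefore
\[
  \gamma(y)\sum_{j\ge0}\rho^j(c_{0,j}+ac_{1,j})H_j(y),\qquad
  c_{l,j}:=\int(\xi/s)^lH_j(\xi)\,\nu(d\xi).
\]
For $j\le2k-2$ the integrands have degree at most $2k-1$, so we may replace
$\nu$ by $\normal(0,1)$. These terms sum to $\gamma(y)(1+ay/\sigma)$, whose
integral over $(y,\infty)$ is $\tail(y)+a\gamma(y)/\sigma$. The stated identity
thus holds with
\[
  D_l(y):=\int_y^\infty\gamma(t)\sum_{j\ge2k-1}\rho^jc_{l,j}H_j(t)\,dt.
\]

It remains to bound the coefficients. Cram\'er's
inequality~\cite[22.14.17]{AbramowitzSt64} states that
$|H_j(\xi)|\le1.09\,e^{\xi^2/4}$. In Gauss quadrature, the true integral of a
polynomial minus its integral under $\nu$ is a positive multiple of its $2k$th
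derivative at some point. Hence every even moment of $\nu$ is at most the
Gaussian one, and $\int e^{\xi^2/4}\,d\nu\le\sqrt2$. As $|\xi|\le s$ on the
support of $\nu$, we get $|c_{l,j}|\le1.55$. The series defining $D_l$ then
converges in $L^2(\gamma)$ and is orthogonal to constants, so
$D_l(\pm\infty)=0$. Its integrand is a finite combination of Gaussian densities
and $t\gamma(t)$, hence continuous. By Cauchy--Schwarz and orthonormality,
\[
  \int|D_l'|\le1.55\Big(\sum_{j\ge2k-1}\rho^{2j}\Big)^{1/2}
  =\frac{1.55\,\rho^{2k-1}}{\sqrt{1-\rho^2}}\le2\rho^{2k-1}.
\]

\subsection{Proof of Lemma~\ref{lem:pilot}}
\label{app:pilot}

The matrix Bernstein inequality~\cite[Thm.~1.4]{Tropp12} states that
independent, centered, symmetric $d\times d$ matrices $E_i$ with
$\|E_i\|\le\eta$ and $\|\sum_i\E E_i^2\|\le v$ satisfy
\[
  \P\Big(\Big\|\sum_iE_i\Big\|\ge t\Big)
  \le2d\exp\Big(-\frac{t^2/2}{v+\eta t/3}\Big).
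\]
Let $J=m\Sigma+\lambda I$ and $M_i=J^{-1/2}\phi(X_i)\phi(X_i)^\top J^{-1/2}$.
Then $0\preceq M_i\preceq\eta I$ with $\eta=b^2/\lambda$, and
$\E M_i\preceq I/m$. A sum of $r$ centered terms $M_i-\E M_i$ thus has
$v\le\eta r/m$. Apply the inequality with $(r,t)=(m,\frac12)$ and with
$(r,t)=(2m,1)$. Each failure probability is at most
$2d\exp(-3\lambda/(28b^2))\le\delta/2$. When neither fails,
\[
  \tfrac12(m\Sigma-\lambda I)\preceq Q\preceq\tfrac12(3m\Sigma+\lambda I)
  \quad\text{and}\quad
  Q'\preceq3m\Sigma+\lambda I\preceq6Q+4\lambda I.
\]

\subsection{Proof of Lemma~\ref{lem:exist}}
\label{app:exist}

Let $\|\cdot\|_p$ denote the norm of $L^p(P_X)$. For
$w=\ip{u}{\phi(\cdot)}$ with $u\ne0$, Cauchy--Schwarz gives
$\|w\|_\infty^2\le B\|w\|_2^2\le B\|w\|_\infty\|w\|_1$, so that
$0<\|w\|_\infty\le B\|w\|_1$. Define $g(x)=\phi(x)^\top\Sigma^{-1}V$. Then
$\ip{u}{V}=\int wg\,dP_X$, and for $t\ge0$,
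\[
  |\ip{u}{V}|\le\|w\|_1\Big(t+B\int(|g|-t)_+\,dP_X\Big).
\]
For each $x$, $g(x)$ is centered Gaussian with standard deviation at most
$v:=\tau\sqrt B$, so $\E(|g(x)|-t)_+\le2v\gamma(t/v)\le ve^{-t^2/(2v^2)}$. With
$t=v\sqrt{2\log(B/\delta)}$, Fubini's theorem and Markov's inequality show that
$B\int(|g|-t)_+\,dP_X<v$ with probability at least $1-\delta$. This event does
not depend on $u$, and the lemma follows.

\end{document}
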